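# Can One Space Partitioning Tree Compete with Every Index?

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a balanced binary space-partitioning tree, the *geometric-mean tree*, that is nearly optimal for search with noisy queries on every Euclidean dataset. It is built in polynomial time from the data alone, and a query follows a single path. Suppose that some data structure of polynomial size, of any kind, recovers a data point from a Gaussian-perturbed copy by reading $t$ vector-sized blocks of memory. Suppose also that it relies on neither the choice of coordinates nor the exact noise level. Then our tree attains nearly the same recall once the noise is reduced by a factor $O(t\log^2 n)$, whatever the dimension. Against procedures that take $L$ inner products with the query, including all trees of depth $L$, it gives most points a margin within $O(\sqrt L\log n)$ of the competitor's. This factor is optimal for balanced trees. The *kd*, principal-axis, random-projection, two-means and hard max-margin trees can all lose polynomial factors in margin or depth.

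## 1 Searching with a single tree

A binary space-partitioning tree (BSP-tree) divides a set $S\subset\mathbb R^D$ of $n$ points recursively with hyperplanes. The cheapest way to query it is *defeatist search* (Algorithm 1), which never backtracks. On a balanced tree this costs $O(\log n)$ inner products and $k$ distance computations.

> **Algorithm 1** Defeatist search
>
> **Input:** BSP-tree $T$ on $S$, query $q$, candidate budget $k$
>
> 1. Start at the root.
> 2. While the current node holds more than $k$ points, move to the child whose side of the hyperplane contains $q$.
> 3. Let $T_k(q)$ be the points of the final node. Return the one closest to $q$.

Ram and Gray [1] asked which tree should be used for this search. They bounded the search error in terms of the tree's quantization performance and its smallest margin, under an expansion condition and a no-outlier condition. They concluded that one should look for low quantization error and large margins. Their argument compares upper bounds, so it leaves open whether any splitting rule comes close to the best tree for a given dataset. It also leaves open how much is lost by using a tree in place of hash tables, an inverted file or a graph.

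We address both questions for queries that are noisy copies of data points. The principal-axis tree chooses its direction to maximize the *arithmetic* mean of the squared projected distances between points. Our geometric-mean tree (*GM*-tree) draws its direction from a Gaussian whose covariance approximately maximizes the corresponding *geometric* mean. After reviewing earlier work in Section 2, we prove the following, with no assumption on the data.

- The *GM*-tree competes with every data structure that works in a random coordinate system at an approximately known noise level (Theorem 3.1). If the competitor has polynomial size and reads polylogarithmically many vectors, the loss in noise tolerance is polylogarithmic.
- Its margins are, point by point, within $O(\sqrt L\log n)$ of those of any procedure using $L$ inner products, on all but a small fraction of the data (Theorem 3.2). Against trees of logarithmic depth the factor is $O(\log^{3/2}n)$.
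- If every large subset of the data can be split with a good quantization gain, it has high recall (Corollary 3.2).
- No balanced tree improves on the factor $\sqrt L\log n$, and the standard splitting rules fall far short of it (Section 6).

## 2 Search, quantization and optimality

Table 1 lists the five kinds of tree compared in [1], together with ours.

| Tree | Split | Worst case against $\log_2 n$ coordinate tests |
|---|---|---|
| *kd* | median along the widest coordinate | margin loss at least $n$ |
| *PA* | median along the principal axis | margin loss at least $n$ |
| *RP* | uniformly random direction | margin loss at least $n^{1/2-o(1)}$ |
| *MM* | balanced, largest hard margin | margin loss at least $n^{1/2-o(1)}$ |
| *2M* | optimal two-means | depth $n-1$ |
| *GM* | Section 4 | margin loss $O(\log^{3/2}n)$, depth $O(\log n)$ |

Table 1: **Factors lost on most points of a dataset** (Proposition 6.1 and Theorem 3.2).

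**Search.** Dasgupta and Sinha [2] bound the failure probability of *RP*-trees by ratios between the distance to the nearest neighbor and the distances to the other points. Guarantees for hashing, including data-dependent hashing [3], also depend on such ratios. Isotropic noise of fixed size per coordinate drives the ratios to 1 as $D$ grows, even when search remains easy. Abdullah et al. [4] showed that spectral methods survive such noise; see also [5]. Their model perturbs the data too, and allows a smaller distance gap than our bounds require, but it needs the clean data to lie in a low-dimensional subspace. The recent upper bounds for *kd*-trees in [6] concern uniform data.

**Vector quantization.** The quantization error $\mathcal V(A)$ of a set $A$ is the mean squared distance to its centroid. The *gain* of a split $\{A_1,A_2\}$ is
$$\mathcal V(A)-\big(|A_1|\mathcal V(A_1)+|A_2|\mathcal V(A_2)\big)/|A|.$$
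It equals the between-class variance along the line through the two centroids. Hence it is at most the top covariance eigenvalue $\lambda_1(A)$. Verma et al. [7] bound the gains of several rules from below, and [1] builds on those bounds.

**Optimality on a given dataset.** Andoni and Beaglehole [8] pose instance-optimal search as a challenge. They optimize a distribution over splits at each node, for worst-case queries in Hamming space, but do not obtain instance optimality. The closest work is that of Khanna, Padaki and Waingarten [9], who learn from sample queries to compete with balanced halfspace trees. They obtain query time $o(nD)$ when a perfect tree exists, the marginals are Gaussian-like and $D$ is polylogarithmic. Their queries need not be noisy copies of data points, and they do not reduce the noise. In our query model we allow arbitrary data, arbitrary dimension and imperfect competitors that need not be trees, and we obtain query time $O(D(\log n+k))$. We know of no earlier comparison, dataset by dataset, of a high-dimensional search tree with general data structures.

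**Techniques.** Averaging a competitor over rotations is analogous to averaging over input orders in [10]. Counting the transcripts of a data structure is standard [11], as is combining this with isoperimetry or hypercontractivity [12, 13]. Random rotations appear in the communication bound of [14]. Our splitting objective is the relaxed Nash-welfare objective of [15], with one group for each pair of points. Its optimality condition is that of log-optimal portfolios [16]. The two short arguments about inner products in Theorem 3.2 follow familiar patterns [17, 18].

## 3 Optimality guarantees for *GM*-tree search

Throughout, $S$ consists of $n$ distinct points, $D\ge4$, and $C,c$ denote positive absolute constants that may change between occurrences. The *GM*-tree $T$ is the random tree defined in Section 4. It is grown until every leaf has at most 200 points, and we take $k\ge200$. The *margin* $\gamma_k(x)$ of $x\in S$ is its smallest distance to a hyperplane tested by Algorithm 1 on the query $x$.

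Our most general competitors are cell-probe data structures.

**Definition 3.1.** *Let $t,a,B,m$ be positive integers with $B\ge a$. An **index** for $S$ has two parts, which may share random bits.*

- *The preprocessing map receives a rotation $U\in SO(D)$ and fills $2^a$ memory cells of $B$ bits each.*
- *The query algorithm receives $q\in\mathbb R^D$, reads $t$ cells adaptively, and lists at most $m$ elements of $S$. It is not given $U$.*

*Both parts are arbitrary measurable maps and may depend on $S$ and $\sigma$. The **recall at level $\sigma$** is the probability that $x$ is listed when $q=Ux+\sqrt v\,g$. Here $x\in S$, $U\in SO(D)$ and $v\in[\sigma^2,2\sigma^2]$ are uniform, $g\sim N(0,I)$, and all are independent.*

**Definition 3.2.** *A query $q=x+u$ to the tree has **noise at most $\tau$** if $x$ is uniform in $S$ and independent of $T$, and $\mathbb E[\langle w,u\rangle^2\mid x,T]\le\tau^2$ for every unit vector $w$.*

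This covers $u\sim N(0,\tau^2I)$, whose length is about $\tau\sqrt D$. It also covers any $u$ of length at most $\tau$ chosen with knowledge of the tree.

**Theorem 3.1.** *Let $T$ be the GM-tree on any dataset $S$, and assume:*

*(C1) Some index with parameters $t,a,B,m$ has recall $p$ at level $\sigma$.*

*(C2) The query $q=x+u$ has noise at most $\tau$.*

*Then*
$$\Pr[x\in T_k(q)]\ \ge\ p-C\left(\frac{\tau}{\sigma}\sqrt{ta\Big(1+\frac{tB}{D}\Big)}\,\log n+\frac mk\right).\tag{1}$$

An index of polynomial size has $a=O(\log n)$. A cell that holds one vector has $B=O(D\log n)$. In that case the tree has recall at least $p-\epsilon$ whenever
$$\tau\le \frac{c\,\epsilon\,\sigma}{t\log^2n}\qquad\text{and}\qquad k\ge \frac{Cm}{\epsilon}.$$
The construction of the tree does not depend on $\sigma$, $\epsilon$, $k$ or the competitor.

The proof rests on one object, which both guarantees margins for our tree and restricts every competitor.

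**Definition 3.3.** *A **witness** for $A\subseteq S$ is a point $z\in\mathbb R^D$ and a function $s:A\to(0,\infty)$ with*
$$\frac1{|A|}\sum_{x\in A}\frac{(x-z)(x-z)^\top}{s(x)^2}\preceq I.\tag{2}$$
*A pair of functions $p:S\to[0,1]$ and $r:S\to[0,\infty]$ is **$(m,\Lambda)$-limited** if, for every nonempty $A\subseteq S$ and every witness $(z,s)$ for $A$, there is $p_0:A\to[0,1]$ with*
$$\sum_{x\in A}p_0(x)\le m,\qquad \frac1{|A|}\sum_{x\in A}\big(p(x)-p_0(x)\big)_+\frac{r(x)}{s(x)}\le\Lambda.\tag{3}$$

We use $0\cdot\infty=0$. The centroid with $s\equiv\sqrt{\lambda_1(A)}$ is a witness, and a general witness gives each point its own scale. In (3), think of $p(x)$ as a competitor's chance of finding $x$ under noise $r(x)$. The inequality says that, apart from $m$ guesses, this noise cannot be much larger than $s(x)$ on average.

**Lemma 3.1.** *Let $(p,r)$ be $(m,\Lambda)$-limited and let $\delta>0$. Put*
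$$\ell(x)=\sum_H\min\Big\{1,\frac{\delta^2r(x)^2}{\operatorname{dist}(x,H)^2}\Big\},$$
*where $H$ runs over the hyperplanes of $T$ tested on the query $x$. Then*
$$\mathbb E\,\frac1n\sum_{x\in S}p(x)\ell(x)\le C\Big(\delta\Lambda\log n+\frac mk\Big).$$

**Lemma 3.2.** *Let $p(x)$ be the recall of an index at level $\sigma$, conditional on $x$. Then $(p,\sigma)$ is $(m,\Lambda)$-limited with $\Lambda=C\sqrt{ta(1+tB/D)}$.*

These lemmas are proved in Sections 4 and 5.

*Proof of Theorem 3.1.* Take $r\equiv\sigma$ and $\delta=\tau/\sigma$. If $x\notin T_k(q)$, some hyperplane $H$ on the path of $x$ separates $q$ from $x$. Its unit normal $w$ then satisfies $|\langle w,u\rangle|\ge\operatorname{dist}(x,H)$. By Markov's inequality and a union bound, the failure probability given $x$ and $T$ is at most $\ell(x)$. Since $0\le p(x)\le1$, the success probability is at least $p(x)(1-\ell(x))$. Average over $x$ and $T$, and apply the two lemmas. ∎

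**Exact nearest neighbors.** When the competitor identifies $x$, the tree returns the true nearest neighbor of the query.

**Corollary 3.1.** *In Theorem 3.1, let $m=1$ and let $u\sim N(0,\tau^2I)$ be independent of $(x,T)$, with $\tau\le\sigma$. Write $\epsilon$ for the term subtracted in (1). Then Algorithm 1 returns the nearest neighbor of $q$ with probability at least $2p-1-\epsilon$.*

*Proof.* Given $U$ and $v$, the nearest-neighbor rule maximizes the probability of identifying $x$. So it has recall at least $p$ in Definition 3.1. The Voronoi cell of $x$ is convex and contains $x$, so shrinking the noise only helps this rule. Thus $x$ is the nearest neighbor of $x+u$ with probability at least $p$. Intersect this event with the one in (1). ∎

**Comparison of margins.** An *$(L,m)$-procedure* learns about $q$ only through $L$ adaptively chosen inner products $\langle w_i,q\rangle$, and then lists at most $m$ points of $S$. It knows $S$ and has unlimited space and computation. No rotation is applied. Examples are trees and forests, with or without backtracking, and graph searches that only compare distances to the query. For a deterministic procedure, let $r(x)$ be the supremum of the $\rho\ge0$ such that $x$ is listed whenever $\|q-x\|<\rho$. For defeatist search on a BSP-tree, this is the margin of $x$.

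**Theorem 3.2.** *Let $T$ be the GM-tree on any dataset $S$.*

*(a) For every deterministic $(L,m)$-procedure and every $\delta>0$, the expected fraction of points with $\gamma_k(x)<\delta\, r(x)$ is at most $C(\delta\sqrt L\log n+m/k)$.*

*(b) Suppose a randomized $(L,m)$-procedure has recall $p$ on queries $x+\sigma g$, with $x$ uniform in $S$. Then on queries with noise at most $\tau$, the tree has recall at least $p-C\big((\tau/\sigma)\sqrt L\log n+m/k\big)$.*

Part (a) compares margins separately at each point. It therefore applies when different parts of the data have very different scales.

*Proof.* Fix $A$ and a witness $(z,s)$. For an orthogonal projection $P$ of rank at most $L$, inequality (2) gives
$$\frac1{|A|}\sum_{x\in A}\frac{\|P(x-z)\|^2}{s(x)^2}\le L.\tag{4}$$

(a) Run the procedure on $z$. Let $P$ project onto the span of the vectors it uses, and let $p_0$ be the indicator of its list. The query $x-P(x-z)$ produces the same answers as $z$. Hence $r(x)\le\|P(x-z)\|$ for every unlisted $x$. By (4) and Cauchy–Schwarz, $(1,r)$ is $(m,\sqrt L)$-limited. Since $\gamma_k(x)<\delta r(x)$ implies $\ell(x)\ge1$, Lemma 3.1 gives the claim.

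(b) By Gram–Schmidt, we may assume that the vectors used in each run are orthonormal. Let $p_0(x)$ be the probability of listing $x$ on the query $z+\sigma g$, and let $P$ be the random projection from that run. Given the past, each answer is Gaussian with variance $\sigma^2$. By the chain rule, the relative entropy of this run with respect to the run on $x+\sigma g$ is $\mathbb E\|P(x-z)\|^2/(2\sigma^2)$. Pinsker's inequality gives
$$p(x)-p_0(x)\le\frac{(\mathbb E\|P(x-z)\|^2)^{1/2}}{2\sigma}.$$
By (4), $(p,\sigma)$ is $(m,\sqrt L/2)$-limited. Finish as in the proof of Theorem 3.1. ∎

**Search from quantization.** The same method connects quantization to search without an expansion or outlier condition.

**Corollary 3.2.** *Suppose every subset of $S$ with more than $m$ points has a split of gain at least $\Delta$. Then on queries with noise at most $\tau$, the GM-tree has recall at least $1-C(\tau\log n/\sqrt\Delta+m/k)$.*

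*Proof.* Given a witness for $A$, order its points $x_1,x_2,\dots$ by increasing $s$. For $j>m$, the first $j$ points have variance at least $\Delta$ in some direction. So (2) gives $j\Delta/s(x_j)^2\le|A|$. Hence
$$\sum_{j>m}\frac{\sqrt\Delta}{s(x_j)}\le\sum_{j\le|A|}\sqrt{|A|/j}\le2|A|.$$
Taking $p_0$ to be the indicator of the first $m$ points shows that $(1,\sqrt\Delta)$ is $(m,2)$-limited. Finish as before. ∎

In the other direction, apply Lemma 3.2 with the constant witness. On targets drawn from any subset $A$, every index has recall at most $m/|A|+\Lambda\sqrt{\lambda_1(A)}/\sigma$.

**Role of the conditions in Theorem 3.1.** Without the rotation in (C1), the query algorithm could contain the dataset and read no memory. The variance is random because, at an exactly known noise level, $\|q\|$ reveals information about $\|x\|$ that a few hyperplanes may miss. Any index whose recall guarantee holds in all coordinate systems, and at all noise levels up to $\sqrt2\sigma$, satisfies (C1). The condition is unchanged when $S$ is rotated, so (1) holds in every coordinate system.

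The guarantee averages over the target $x$ and concerns recovery of that target. It says nothing about queries so noisy that the target cannot be recovered.

## 4 Geometric-mean BSP-tree

Let $A$ be the points of a node, with $N=|A|>200$. For a positive definite matrix $M$ of trace 1, write $\|u\|_M^2=u^\top Mu$ and define
$$J(M)=\mathbb E\ln\frac{\|x-y\|_M^2}{\|x-y\|^2},\qquad G(M)=\mathbb E\,\frac{(x-y)(x-y)^\top}{\|x-y\|_M^2}.$$
The expectations are over a uniform pair of distinct points of $A$. The matrix $G$ is the gradient of the concave function $J$. The *GM*-tree applies Algorithm 2 recursively, with fresh randomness at each node.

> **Algorithm 2** *GM* split
>
> 1. Set $M=I/D$. While $G(M)$ has a unit top eigenvector $v$ with eigenvalue $\lambda>2$, replace $M$ by $(1-\eta)M+\eta vv^\top$, where $\eta=1/(4N^2\lambda)$.
> 2. For $y\in A$, let $\rho_y$ be the least radius for which $A_y=\{x\in A:\|x-y\|_M\le\rho_y\}$ has at least $N/100$ points.
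> 3. Independently draw $y$ uniformly from $A$, $w\sim N(0,M)$ and $\xi\sim N(0,1)$. Put $f(x)=\langle w,x-y\rangle+\rho_y\xi/100$.
> 4. If $\|w\|\le5$ and each open side of $H=\{f=0\}$ holds at least $N/4$ points, return $H$. Otherwise repeat step 3.

**Theorem 4.1.** *Step 1 makes at most $16N^2\ln D$ updates, and each draw is accepted with probability at least $1/20$. Moreover, there are witnesses $(z_y,s_y)$ for $A$, one for each $y\in A$, such that for all $x\in A$ and $\rho>0$,*
$$\Pr[\operatorname{dist}(x,H)\le\rho]\le\frac CN\sum_{y\in A}\min\Big\{1,\frac{\rho}{s_y(x)}\Big\}.\tag{5}$$

The tree therefore has depth $O(\log n)$ and stores $O(n)$ vectors. It is built with an expected polynomial number of arithmetic operations and eigenvector computations.

*Proof. Updates.* Each update keeps $M$ positive definite with trace 1. So $J\le0$ always, and initially $J=-\ln D$. Consider one update and put $R=\langle v,x-y\rangle^2/\|x-y\|_M^2$. Then $\mathbb ER=\lambda>2$ and $0\le R\le N^2\lambda$, so $\mathbb E(R-1)^2\le\mathbb ER^2\le N^2\lambda^2$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the update increases $J$ by
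$$\mathbb E\ln\big(1+\eta(R-1)\big)\ge\frac{\eta\lambda}2-\eta^2N^2\lambda^2=\frac1{16N^2}.$$
This bounds the number of updates. At the end, $G(M)\preceq2I$.

*Acceptance.* The projections on $w$ are almost surely distinct, and $y$ is independent of $w$. So with probability at least $1/3-2/N\ge0.32$, at least $N/3$ points project strictly to each side of $y$.

Call $x$ *close* if $|\langle w,x-y\rangle|\le\rho_y|\xi|/100$. Fewer than $N/100$ points have $\|x-y\|_M<\rho_y$. Each other point is close with probability at most $\frac2\pi\arctan\frac1{100}\le\frac1{150}$. The expected number of close points is thus at most $N/60$, and their number exceeds $N/12$ with probability at most $1/5$.

If $x$ is not close, $f(x)$ has the sign of $\langle w,x-y\rangle$. Also $\mathbb E\|w\|^2=1$, so $\Pr[\|w\|>5]\le1/25$. Since $N/3-N/12=N/4$, a draw is accepted with probability at least $0.32-0.2-0.04>1/20$.

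*Witnesses.* Let $z_y$ be the centroid of $A_y$, and let $s_y(x)=15(\|x-y\|_M+\rho_y)$. This is positive because $A_y$ has more than one point. For $x'\in A_y$ we have $\|x-x'\|_M\le s_y(x)/15$. So for any unit vector $v$, Jensen's inequality gives
$$\frac{\langle v,x-z_y\rangle^2}{s_y(x)^2}\le\frac1{|A_y|}\sum_{x'\in A_y}\frac{\langle v,x-x'\rangle^2}{s_y(x)^2}\le\frac{100}{225N}\sum_{x'\in A\setminus\{x\}}\frac{\langle v,x-x'\rangle^2}{\|x-x'\|_M^2}.$$
The average over $x$ is at most $\frac{100}{225}v^\top G(M)v\le1$, which is (2).

*Margins.* In a single draw, given $y$, the value $f(x)$ is a centered Gaussian of variance $\|x-y\|_M^2+\rho_y^2/10^4\ge c\,s_y(x)^2$. If the draw is accepted and $\operatorname{dist}(x,H)\le\rho$, then $|f(x)|\le5\rho$. Given $y$, this has probability at most $\min\{1,C\rho/s_y(x)\}$. Averaging over $y$ and dividing by the acceptance probability gives (5). ∎

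*Proof of Lemma 3.1.* Condition on the tree above a node $A$ with $N>k$ points. For $\rho\in[0,\infty]$, inequality (5) and $\int_0^1\theta^{-1/2}d\theta=2$ give
$$\mathbb E\min\Big\{1,\frac{\rho^2}{\operatorname{dist}(x,H)^2}\Big\}=\int_0^1\Pr\Big[\operatorname{dist}(x,H)<\frac\rho{\sqrt\theta}\Big]d\theta\le\frac CN\sum_{y}\min\Big\{1,\frac\rho{s_y(x)}\Big\}.$$
Take $\rho=\delta r(x)$. Let $p_{0,y}$ be the function that (3) supplies for $(z_y,s_y)$. Then
$$p(x)\min\Big\{1,\frac{\delta r(x)}{s_y(x)}\Big\}\le p_{0,y}(x)+\delta\big(p(x)-p_{0,y}(x)\big)_+\frac{r(x)}{s_y(x)}.$$
So this node contributes at most $C(m+\delta\Lambda N)$ in expectation to $\sum_xp(x)\ell(x)$.

Every child of such a node has more than $k/4$ points, so there are at most $4n/k$ such nodes. They occupy $O(\log n)$ levels, so their sizes sum to $O(n\log n)$. Sum over these nodes and divide by $n$. ∎

## 5 What an index can learn from a few probes

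We now prove Lemma 3.2. We compare a noisy copy of $x$ with a noisy copy of the center $z$, and show that their chances of listing $x$ are close when $s(x)$ is small. The difficulty is that the memory is written after the rotation is known. We handle it by bounding all possible transcripts of the query algorithm at once.

Write $\nu_{y,v}$ for the measure $N(y,vI)$. Let $\varphi(\theta)=\theta\sqrt{1+\ln(1/\theta)}$, which is increasing on $[0,1]$. We need two facts. The first is proved in Appendix A.

**Proposition 5.1.** *Let $v\ge1$, $0\le\varepsilon\le1/\sqrt2$ and $\nu_{0,v}(Q)\le\theta\le1$. Then*
$$\psi(y)=\big(\nu_{0,v}(Q)-\nu_{y,\,v-\varepsilon^2}(Q)\big)_+$$
*is $2\varphi(\theta)$-Lipschitz, and $\mathbb E\,\psi(\varepsilon g)\le\varepsilon\varphi(\theta)$ for $g\sim N(0,I)$.*

**Proposition 5.2** ([19, Theorem 5.17]). *Let $V$ be uniform in $SO(d)$, $d\ge3$, and let $F$ be $K$-Lipschitz in the Frobenius norm. Then $\Pr[F(V)\ge\mathbb EF(V)+\alpha]\le\exp(-c\,d\alpha^2/K^2)$ for all $\alpha>0$.*

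*Proof of Lemma 3.2.* Rescale so that $\sigma=1$. Fix $A$, with $N=|A|$, and a witness $(z,s)$. Let $p_0(x)$ be the probability that $x$ is listed on the query $Uz+\sqrt v\,g$. Then $\sum_xp_0(x)\le m$.

*Step 1: fixing the center.* Choose a unit vector $\hat z$ whose span contains $z$. Write $x-z=c_x\hat z+d_x$ with $d_x\perp\hat z$, and put $\varepsilon_x=\|d_x\|/\sqrt{D-1}$. By (2) and Cauchy–Schwarz,
$$\frac1N\sum_x\frac{|c_x|}{s(x)}\le1,\qquad\frac1N\sum_x\frac{\varepsilon_x}{s(x)}\le1.\tag{6}$$

Write $U=U_0V$, where $U_0$ is uniform and $V$ is an independent uniform rotation fixing $\hat z$. Condition on $U_0$ and on the random bits, and change coordinates by $q\mapsto U_0^{-1}q-z$. The query algorithm is now deterministic, and the memory is a function of $V$. The query for $x$ has law $\nu_{V(x-z),v}$. The reference query has law $\nu_{0,v}$.

*Step 2: transcripts.* A transcript $\pi$ is a sequence of $t$ pairs (address, content). There are at most $2^{2tB}$ transcripts. Let $Q_\pi$ be the set of queries on which the algorithm requests these addresses when it is given these contents. Let $Q_{\pi,x}\subseteq Q_\pi$ be the queries on which it then omits $x$. These sets do not depend on $V$.

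Let $\Pi(V)$ be the $2^{ta}$ transcripts whose contents agree with the memory. The sets $Q_\pi$ with $\pi\in\Pi(V)$ partition $\mathbb R^D$.

Let $A'=\{x\in A:\varepsilon_x^2\le1/2\}$. For $x\in A'$, define
$$\psi_{\pi,x}(y)=\big(\nu_{0,v}(Q_{\pi,x})-\nu_{y,\,v-\varepsilon_x^2}(Q_{\pi,x})\big)_+.$$
Since $v$ is uniform on $[1,2]$, replacing $v$ by $v-\varepsilon_x^2$ in the query for $x$ changes any probability by at most $\varepsilon_x^2$. Comparing the probabilities that $x$ is omitted, we get
$$\big(p(x)-p_0(x)\big)_+\le2\varepsilon_x+\mathbb E\sum_{\pi\in\Pi(V)}\psi_{\pi,x}\big(V(x-z)\big)\qquad(x\in A').\tag{7}$$
The expectation is over $V$, $v$ and the conditioned variables. For $x\notin A'$, the left side is at most $1\le2\varepsilon_x$.

*Step 3: one transcript.* Fix $v$ as well, and put $\theta_\pi=\nu_{0,v}(Q_\pi)$. Transcripts with $\theta_\pi=0$ contribute nothing. For the others, define a function on all rotations $V$ fixing $\hat z$ by
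$$\Psi_\pi(V)=\frac1{N\varphi(\theta_\pi)}\sum_{x\in A'}\frac{\psi_{\pi,x}(V(x-z))}{s(x)}.$$

We first bound its mean. Let $g_\perp$ be the component of a standard Gaussian $g$ orthogonal to $\hat z$. Then $V(x-z)$ has the same law as $Y=c_x\hat z+\|d_x\|\,g_\perp/\|g_\perp\|$. Since $\mathbb E\big|\|g_\perp\|-\sqrt{D-1}\big|\le\sqrt2$, we have $\mathbb E\|Y-\varepsilon_xg\|\le|c_x|+3\varepsilon_x$. The two parts of Proposition 5.1 now give
$$\mathbb E_V\,\psi_{\pi,x}\big(V(x-z)\big)\le\varphi(\theta_\pi)\,(2|c_x|+7\varepsilon_x).$$
By (6), $\mathbb E\Psi_\pi\le9$.

Next, Proposition 5.1, Cauchy–Schwarz and (2) give
$$|\Psi_\pi(V)-\Psi_\pi(V')|\le\frac2N\sum_{x\in A}\frac{\|(V-V')(x-z)\|}{s(x)}\le2\|V-V'\|_F.$$

*Step 4: all transcripts.* Apply Proposition 5.2 on $SO(D-1)$, take a union bound over all transcripts, and integrate the tail. This yields
$$\mathbb E_V\max_\pi\Psi_\pi(V)\le9+C\sqrt{tB/D}.$$
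For every $V$, the numbers $\theta_\pi$ with $\pi\in\Pi(V)$ form a probability distribution of entropy at most $ta\ln2$. By Jensen's inequality, $\sum_{\pi\in\Pi(V)}\varphi(\theta_\pi)\le\sqrt{1+ta}$. Therefore
$$\frac1N\sum_{x\in A'}\sum_{\pi\in\Pi(V)}\frac{\psi_{\pi,x}(V(x-z))}{s(x)}=\sum_{\pi\in\Pi(V)}\varphi(\theta_\pi)\Psi_\pi(V)\le\sqrt{1+ta}\,\max_\pi\Psi_\pi(V).$$
Take expectations and combine this with (6) and (7):
$$\frac1N\sum_{x\in A}\frac{(p(x)-p_0(x))_+}{s(x)}\le2+\sqrt{1+ta}\,\Big(9+C\sqrt{tB/D}\Big)\le C\sqrt{ta\Big(1+\frac{tB}D\Big)}.\qquad∎$$

## 6 Limits of other trees

Call a BSP-tree *balanced* if every split leaves at least a quarter of the points on each side. In the terminology of [1], this is $\omega=1/2$.

**Theorem 6.1.** *Let $n$ be large and $C\log n\le L\le n^{1/4}$. There are a set $S$ of $n$ points and a deterministic $(L,1)$-procedure with $r(x)\ge\sqrt L/2$ for all $x\in S$, such that the following holds. For every balanced BSP-tree on $S$ and every $k\le\sqrt n$, at least $cn$ points have $\gamma_k(x)\le C/\log n$.*

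Thus the factor $\sqrt L\log n$ in Theorem 3.2(a) cannot be improved, even by a tree chosen with full knowledge of the competitor. The proof is in Appendix B. The standard rules can do far worse.

**Proposition 6.1.** *For each of the first five trees in Table 1, there are arbitrarily large datasets on which a procedure that reads at most $\log_2n$ coordinates and lists one point has $r(x)\ge1$ for $(1-o(1))n$ points, while:*

*(i) the root hyperplane of the kd-tree or PA-tree is within $1/n$ of all but four points;*

*(ii) the root hyperplane of the hard-margin MM-tree, or with probability $1-o(1)$ that of the RP-tree, is within $n^{-1/2+o(1)}$ of all points;*

*(iii) the 2M-tree removes one point at each level.*

In cases (i) and (ii), Gaussian noise with $\tau=n^{-1/3}$ already sends about half of the queries the wrong way at the root. The *GM*-tree tolerates noise of order $\log^{-3/2}n$ on the same data. The constructions are in Appendix C.

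## 7 Conclusions and future directions

For noisy queries, one splitting rule comes within polylogarithmic factors of the best tree of logarithmic depth on every dataset. The same holds against every polynomial-size index of Definition 3.1 that reads polylogarithmically many vectors. Quantization and margins, the two factors singled out in [1], meet in the witness condition (2). A cut that passes close to many points indicates a witness with small scales, and such a witness obstructs every competitor.

We have proved tightness only for Theorem 3.2(a). We do not know whether the factor $t$ in Theorem 3.1 can be lowered to $\sqrt t$, or whether $\log^{3/2}n$ is necessary when the competitor is itself a balanced tree. Algorithm 2 uses all pairs of points in a node, and we have not evaluated it empirically. A version that works from a sample of pairs would be the natural next step.

## References

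[1] P. Ram and A. G. Gray. Which space partitioning tree to use for search? *NIPS*, 2013.

[2] S. Dasgupta and K. Sinha. Randomized partition trees for exact nearest neighbor search. *COLT*, 2013.

[3] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. *STOC*, 2015.

[4] A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer. Spectral approaches to nearest neighbor search. *FOCS*, 2014.

[5] R. Kannan, K. Shin and D. Woodruff. SVD provably denoises nearest neighbor data. arXiv:2604.03831, 2026.

[6] M. Bazzani and S. Dasgupta. Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313, 2026.

[7] N. Verma, S. Kpotufe and S. Dasgupta. Which spatial partition trees are adaptive to intrinsic dimension? *UAI*, 2009.

[8] A. Andoni and D. Beaglehole. Learning to hash robustly, guaranteed. *ICML*, 2022.

[9] S. Khanna, A. Padaki and E. Waingarten. Learning partition trees for nearest neighbor search. arXiv:2607.09909, 2026.

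[10] P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *J. ACM*, 2017.

[11] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.

[12] A. Andoni, P. Indyk and M. Pătraşcu. On the optimality of the dimensionality reduction method. *FOCS*, 2006.

[13] R. Panigrahy, K. Talwar and U. Wieder. Lower bounds on near neighbor search via metric expansion. *FOCS*, 2010.

[14] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[15] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.

[16] R. Bell and T. Cover. Competitive optimality of logarithmic investment. *Math. Oper. Res.*, 1980.

[17] J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

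[18] E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

[20] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.

## A Proof of Proposition 5.1

Since $\varphi$ is increasing, we may assume $\theta=\nu_{0,v}(Q)>0$. Put $v'=v-\varepsilon^2\ge1/2$ and $F(y)=\nu_{y,v'}(Q)$.

For a standard normal $Z$ and an event $E$, Jensen's inequality gives $\exp(\alpha\,\mathbb E[Z\mid E])\le e^{\alpha^2/2}/\Pr E$ for all $\alpha$. Hence $\mathbb E[Z\mid E]\le\sqrt{2\ln(1/\Pr E)}$. For a unit vector $w$, it follows that
$$\langle\nabla F(y),w\rangle=\frac{\mathbb E\big[\langle g,w\rangle\mathbf 1_Q(y+\sqrt{v'}g)\big]}{\sqrt{v'}}\le2\varphi(F(y)).$$
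Wherever $\psi>0$ we have $F<\theta$. So $\psi=(\theta-F)_+$ is $2\varphi(\theta)$-Lipschitz.

The function $f(y)=\mathbf 1_Q(\sqrt v\,y)/\theta$ is a probability density with respect to the standard Gaussian, with relative entropy $\ln(1/\theta)$. With $\kappa=\varepsilon/\sqrt v\le\varepsilon$, we have
$$F(\varepsilon y)/\theta=\mathbb Ef\big(\kappa y+\sqrt{1-\kappa^2}\,g\big).$$
The right side is the Ornstein–Uhlenbeck operator applied to $f$. By the Gaussian logarithmic Sobolev inequality, this operator multiplies relative entropy by at most $\kappa^2$ [20, Theorem 5.2.1]. The quantity $\mathbb E\psi(\varepsilon g)/\theta$ is the total variation distance between the resulting measure and the standard Gaussian. Pinsker's inequality bounds it by $\kappa\sqrt{\ln(1/\theta)/2}$, which gives the claim. ∎

## B Proof of Theorem 6.1

Draw $S$ independently from the standard Gaussian $\nu$ on $\mathbb R^L$, and put $h=\lfloor\frac18\log_4n\rfloor$. With high probability, both of the following hold.

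- All pairwise distances are at least $\sqrt L$. This follows from the chi-square tail bound and $L\ge C\log n$.
- Every intersection $K$ of at most $h$ halfspaces satisfies $\big||S\cap K|/n-\nu(K)\big|\le n^{-1/4}$. This follows from the Vapnik–Chervonenkis inequality, since these sets have VC dimension $O(Lh\log h)$.

Fix such an $S$. Reading all $L$ coordinates and listing the nearest point gives $r(x)\ge\sqrt L/2$.

Consider any balanced tree. Nodes of depth at most $h$ hold at least $n^{7/8}>k$ points, so the search passes through all these levels. For large $n$, each child of a cell $K$ of depth less than $h$ has measure at least $\nu(K)/5$.

Let $K^\circ$ be the part of $K$ at distance more than $1/h$ from the hyperplanes of all its proper ancestors. It is convex. Let $F_j$ be the sum of $\nu(K^\circ)$ over the cells of depth $j$. This sequence is nonincreasing, with $F_0=1$. We claim that $F_h\le1-c$.

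We may suppose that $F_j\ge0.95$ for all $j\le h$, since otherwise the claim holds. At each depth $j<h$, the cells with $\nu(K^\circ)\ge0.9\,\nu(K)$ then have total measure at least $1/2$. In such a cell, each side of the split contains at least a tenth of the measure of $K^\circ$.

A standard Gaussian conditioned on a convex set satisfies the Gaussian isoperimetric inequality [21]. That is, the $\rho$-neighborhood of a set of conditional measure $\Phi(\alpha)$ has conditional measure at least $\Phi(\alpha+\rho)$, where $\Phi$ is the normal distribution function. Apply this to one side of the split, for which $|\alpha|\le1.3$. At least a $c/h$ fraction of the measure of $K^\circ$ lies within $1/h$ of the hyperplane. Hence $F_{j+1}\le F_j-0.45\,c/h$, and summing over $j$ proves the claim.

The sets $K^\circ$ of depth $h$ therefore contain at most an $F_h+2^hn^{-1/4}\le1-c/2$ fraction of $S$. Every other point has margin at most $1/h$. ∎

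## C Proof of Proposition 6.1

Each construction starts from the cube $\{\pm1\}^j$, with $j$ large and even, and appends coordinates. The competitor reads the first $j$ coordinates of the query and lists the cube point with the same signs. It has $r(x)\ge1$ at every cube point.

***kd* and *PA*.** Append one coordinate that is equal at $x$ and $-x$. Give it the value $n$ on one antipodal pair, $-n$ on another, and distinct values in $[0,1/n]$ on the remaining pairs. It is uncorrelated with the cube coordinates, and it has the largest spread and variance. Both trees split along it at a median in $[0,1/n]$.

***RP*.** Pad with zeros to dimension $D=n$. For a uniform unit vector $w$, the projections lie in an interval of length $2\sum_{i\le j}|w_i|$, whose mean is at most $2j/\sqrt n$. With probability at least $1-2/j$, every hyperplane with normal $w$ that splits the data is within $j^2/\sqrt n$ of all points.

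***MM*.** Let $\delta=2^{-j/2}$ and append the height $\delta x_1$. At each of the heights $\delta$ and $-\delta$, add a copy of the cross
$$\{i\delta e_l:\ 1\le l\le j,\ i\in\mathbb Z,\ |i|\le j/\delta\}.$$
This adds $o(2^j)$ points. The hyperplane at height zero is exactly balanced and has margin $\delta$.

Now take any split with margin at least $\delta$. It cannot divide a cross, because neighboring points of a cross are $\delta$ apart. The convex hull of the two crosses contains the data, so the split must separate the crosses. Their centers are $2\delta$ apart, which forces the hyperplane at height zero. Every point is at distance $\delta$ from it.

***2M*.** Number the cube points, and give point $i$ its own extra coordinate of value $R^i$, where $R=2n$. Consider points $1,\dots,i$. Isolating point $i$ has total squared error at most $n(R^{2i-2}+j)<R^{2i}/2$. Any cluster containing point $i$ and another point has total squared error at least $R^{2i}/2$. So the optimal split always isolates the last point. ∎
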